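# On the completely positive relaxation of binary quadratic programs without the key assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer's completely positive representation of a binary quadratic program is exact under a "key assumption": the linear constraints must bound each binary variable by 1. We determine what is lost without this assumption when a quadratic form is maximized over sign vectors. For positive semidefinite forms and for bilinear forms, the worst-case gaps over all dimensions are exactly $\pi/2$ and Grothendieck's constant. For forms with zero diagonal in $n$ variables, the gap is $\Theta(\log n)$. These match the gaps of the basic semidefinite relaxation, and they persist when the key assumption is restored on every set of $t$ variables, for any fixed $t$. Maximum cut with nonnegative weights behaves differently. Its worst-case ratio is strictly better than the Goemans–Williamson constant, by an amount that we do not compute. Moreover, with total weight 1, a relaxed value of $1-\varepsilon$ guarantees a cut of weight $1-(\kappa+o(1))\varepsilon^{3/4}$ as $\varepsilon\to0$, where $\kappa=8/(3^{3/4}\pi)$ is best possible.

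**Mathematics Subject Classification (2020)** 90C20 · 90C22 · 90C27

## 1 Introduction

Completely positive programming provides exact convex formulations of many NP-hard problems. The basic result is that of Burer [5], which covers linearly constrained quadratic programs with binary and continuous variables. Its proof uses the *key assumption* that the linear constraints alone imply $0\le x_j\le1$ for each binary variable. The lower bound is built into the cone. The upper bound can be supplied by a slack variable, which for an unconstrained problem raises the order of the matrix from $1+n$ to $1+2n$. Jarre [11] showed that these slack variables do nothing for the semidefinite relaxation and little for the doubly nonnegative one.

The complementary question does not seem to have been asked. If we keep the completely positive cone and omit the slack variables, how good is the bound? The resulting program lies between the binary problem and its semidefinite relaxation. It retains the intractable cone and half of the bounds on the variables, so one might expect it to close a fixed part of the semidefinite gap.

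For three classical families of objectives, we show that it does not. For maximum cut, it does. The table summarizes the worst cases. Here $K_G$ is the real Grothendieck constant, and $\alpha=0.878\ldots$ is the Goemans–Williamson constant.

| Quantity | Semidefinite (known) | Completely positive, no slacks |
|---|---|---|
| Gap, positive semidefinite forms | $\pi/2$ | $\pi/2$ |
| Gap, bilinear forms | $K_G$ | $K_G$ |
| Gap, forms with zero diagonal | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Maximum cut divided by its bound | $\alpha$ | in $(\alpha,\,8/9]$ |
| Uncut weight at relaxed value $1-\varepsilon$ | $\sim\frac2\pi\,\varepsilon^{1/2}$ | $\sim\frac{8}{3^{3/4}\pi}\,\varepsilon^{3/4}$ |

In Sect. 2, we define the relaxation, together with a hierarchy that restores the key assumption on $t$ variables at a time. The first three rows hold at every fixed level of this hierarchy. In Sect. 3, we derive the two exact constants from a general transfer theorem, which also shows that the constant in Grothendieck's inequality does not improve for entrywise nonnegative vectors. Sect. 4 treats maximum cut, Sect. 5 compares our results with earlier work, and Sect. 6 lists some open questions.

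### 1.1 Definitions and notation

The cone $\mathcal C_q^*$ of *completely positive matrices* consists of the finite sums of matrices $zz^T$ with $z\in\mathbb R^q_+$. We write $e$ for the all-ones vector, $A\bullet B$ for the trace inner product, $\|A\|_1$ for $\sum_{i,j}|A_{ij}|$, and $[n]$ for $\{1,\dots,n\}$. Expectation is denoted by $\mathbb E$. The *cosine matrix* of nonempty finite sets $S_1,\dots,S_n$ has entries $|S_i\cap S_j|/\sqrt{|S_i||S_j|}$. It is completely positive and has unit diagonal.

## 2 The problem and its completely positive relaxations

For a symmetric matrix $A$ of order $n$, we consider

$$\operatorname{opt}(A):=\max\{(2x-e)^TA(2x-e):\ x\in\{0,1\}^n\}.\tag{P}$$

If $A$ has a nonnegative diagonal, then $y^TAy$ is convex in each coordinate, and so

$$y^TAy\le\operatorname{opt}(A)\qquad\forall\,y\in[-1,1]^n.\tag{1}$$

Put $Y(x,X):=4X-2xe^T-2ex^T+ee^T$. The construction of [5], applied without slack variables, gives

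$$\begin{aligned}\operatorname{cp}(A):=\max\quad&A\bullet Y(x,X)\\ \text{s.t.}\quad&X_{jj}=x_j\quad\forall j\in[n]\\ &\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal C^*_{1+n}.\end{aligned}\tag{C}$$

At feasible points, $Y(x,X)$ is positive semidefinite with unit diagonal. Hence $\operatorname{cp}(A)$ is at most

$$\operatorname{sdp}(A):=\max\Big\{\sum_{i,j}A_{ij}u_i^Tu_j:\ u_1,\dots,u_n\in\mathbb R^n\text{ unit vectors}\Big\}.$$

For $U\subseteq[n]$, let $Z_U(x,X)$ be the outer product of the vector $(1;\,x;\,(1-x_j)_{j\in U})$ with itself, linearized by writing $X_{ij}$ for $x_ix_j$. Let $(C_t)$ be the program obtained from (C) by requiring

$$Z_U(x,X)\in\mathcal C^*_{1+n+|U|}\qquad\text{for all }U\text{ with }|U|\le t,$$

and let $\operatorname{cp}_t(A)$ be its optimal value. By [5, Theorem 2.6],

$$\operatorname{opt}(A)=\operatorname{cp}_n(A)\le\dots\le\operatorname{cp}_1(A)\le\operatorname{cp}_0(A)=\operatorname{cp}(A)\le\operatorname{sdp}(A).$$

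Applying [5, Corollary 2.5] to a principal submatrix of $Z_U$ shows that $(C_t)$ implies every valid inequality of the Boolean quadric polytope on at most $t$ variables. For example, $(C_3)$ implies the triangle inequalities [17].

The *gap* of $(C_t)$ on a class of matrices is the supremum of $\operatorname{cp}_t(A)/\operatorname{opt}(A)$ over the nonzero members of the class. Call $A$ *bilinear* if it has the block form $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$.

**Theorem 2.1** *Fix $t\ge0$. The gap of $(C_t)$ is:*

(i) *exactly $\pi/2$ on positive semidefinite matrices of arbitrary order;*

(ii) *exactly $K_G$ on bilinear matrices of arbitrary order;*

(iii) *$\Theta(\log n)$ on matrices of order $n$ with zero diagonal, where the constant in the lower bound depends on $t$.*

With $\operatorname{sdp}$ in place of $\operatorname{cp}_t$, all three statements are known. See [10, 15, 2] for (i) and [14, 6, 1] for (iii), while (ii) is the definition of $K_G$ [10]. Thus only the lower bounds require proof. In this section, we construct feasible points and prove (iii). Items (i) and (ii) are proved in Sect. 3.

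We begin with a probabilistic description of (C). A random vector $y\in\mathbb R^n$ is *admissible* if it takes finitely many values, $y\ge-e$, and $\mathbb Ey_j^2=1$ for all $j$.

**Proposition 2.2** $\operatorname{cp}(A)=\sup\{\mathbb E\,y^TAy:\ y\text{ admissible}\}$.

*Proof* If $y$ is admissible and $z=(e+y)/2$, then $(\mathbb Ez,\mathbb Ezz^T)$ is feasible for (C) with value $\mathbb E\,y^TAy$.

Conversely, let $Y=Y(x,X)$ at a feasible point. Separate the terms of a completely positive decomposition according to whether their first coordinate is positive or zero. This gives $Y=\mathbb E\,yy^T+W$, where $y\ge-e$ is finitely valued and $W\in\mathcal C_n^*$. For $0<\lambda<1$, the matrix $I+(1-\lambda)W/\lambda$ is completely positive, so it equals $\mathbb E\,gg^T$ for some finitely valued $g\ge0$. Taking $y$ with probability $1-\lambda$ and $g$ otherwise produces an admissible vector with second moments $(1-\lambda)Y+\lambda I$. Now let $\lambda\to0$. □

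The key assumption would add $y\le e$, which forces an admissible vector to consist of signs. For $(C_t)$, we use the following criterion.

**Lemma 2.3** *Let $Y$ be symmetric with unit diagonal. Suppose that, for each $U$ with $|U|\le t$, there are a finitely valued random vector $y$ and a matrix $W\in\mathcal C_n^*$ such that:*

(a) *$\mathbb Ey=0$, $y\ge-e$, and $y_j\le1$ for $j\in U$;*

(b) *the rows of $W$ indexed by $U$ vanish;*

(c) *$Y-\mathbb Eyy^T-W$ is diagonal and nonnegative.*

*Then $\operatorname{cp}_t(A)\ge A\bullet Y$ for every $A$.*

*Proof* Fix $U$. Conditionally on $y$, replace the entries $y_j$ with $j\in U$ by independent signs with means $y_j$. This preserves (a) and the off-diagonal second moments, and it makes $\mathbb Ey_j^2=1$ for $j\in U$. The diagonal matrix in (c) is now supported outside $U$ and can be absorbed into $W$. So we may assume $Y=\mathbb Eyy^T+W$.

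Set $x=e/2$ and $X=(ee^T+Y)/4$. This point does not depend on $U$, and it satisfies $X_{jj}=x_j$ and $Y(x,X)=Y$. With $z=(1;\,(e+y)/2;\,((1-y_j)/2)_{j\in U})\ge0$, the matrix $Z_U(x,X)$ is the sum of $\mathbb Ezz^T$ and a copy of $W/4$ bordered by zeros. It is therefore completely positive. □

To prove Theorem 2.1(iii), let $A$ have zero diagonal and let $u_1,\dots,u_n$ attain $\operatorname{sdp}(A)$. Put

$$A'=\begin{pmatrix}A&-A\\-A&A\end{pmatrix},$$

so that $\operatorname{opt}(A')=4\operatorname{opt}(A)$ by (1). Let $Y^0$ be the Gram matrix of the positive parts of the $u_i$, followed by their negative parts. Then $A'\bullet Y^0=\operatorname{sdp}(A)$. Moreover, the diagonal entries of $Y^0$ are at most 1, and $Y^0=\sum_kd^k(d^k)^T$ with $d^k\ge0$.

Given $U$ with $|U|\le t$, choose positive probabilities $\pi_k\ge\sum_{j\in U}(d_j^k)^2/(t+1)$. Let $g$ equal $d^k/\sqrt{\pi_k}$ with probability $\pi_k$, and let $m=\mathbb Eg$. Then $\mathbb Egg^T=Y^0$, $0\le m\le e$, and $g_j\le\sqrt{t+1}$ for $j\in U$. If $s$ is an independent uniform sign, the vector

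$$y=(g-m+sm)/\sqrt{t+4}$$

satisfies (a) and has second moments $Y^0/(t+4)$. Apply Lemma 2.3 with $W=0$ to the matrix obtained from $Y^0/(t+4)$ by resetting its diagonal to 1. We get

$$\frac{\operatorname{cp}_t(A')}{\operatorname{opt}(A')}\ge\frac1{4(t+4)}\cdot\frac{\operatorname{sdp}(A)}{\operatorname{opt}(A)}.$$

Together with the $\Omega(\log n)$ examples of [1], padded with a zero row and column when the order is odd, this proves (iii).

This argument loses a constant factor, which we cannot afford in (i) and (ii). For cosine matrices of nearly disjoint sets, the loss can be made arbitrarily small.

**Lemma 2.4** *Let $0<\eta\le2^{-t-1}$, and let $Y^0$ be the cosine matrix of sets satisfying $|S_i\cap S_j|\le\eta^2|S_j|$ for all $i\ne j$. If $A$ has a nonnegative diagonal, then*

$$\operatorname{cp}_t(A)\ge(1+2^t\eta)^{-2}A\bullet Y^0.$$

*Proof* Put $\lambda=(1+2^t\eta)^{-2}$. It suffices to verify the hypotheses of Lemma 2.3 for $Y=\lambda Y^0+(1-\lambda)I$. Write $Y^0=\sum_kd^k(d^k)^T$, where $d_j^k=|S_j|^{-1/2}$ if $k\in S_j$ and $d_j^k=0$ otherwise.

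Fix $U$. Partition $S_U:=\bigcup_{i\in U}S_i$ into fewer than $2^t$ nonempty cells $\Gamma$ according to membership in the sets $S_i$, $i\in U$. Let $g^\Gamma=\sqrt{|\Gamma|}\,d^k$ with $k$ uniform in $\Gamma$, and let $m^\Gamma=\mathbb Eg^\Gamma$. Then

$$m_j^\Gamma=\frac{|\Gamma\cap S_j|}{\sqrt{|\Gamma||S_j|}}\le\sqrt{\frac{|\Gamma\cap S_j|}{|S_j|}}\le1.$$

If $\Gamma\subseteq S_i$ for some $i\ne j$, then $m_j^\Gamma\le\eta$. This covers all cells when $j\notin U$, and all but at most one when $j\in U$.

Take uniform signs $s_\Gamma$, make all choices independent, and define

$$y=\sqrt\lambda\sum_\Gamma\big(g^\Gamma-m^\Gamma+s_\Gamma m^\Gamma\big),\qquad W=\lambda\sum_{k\notin S_U}d^k(d^k)^T.$$

Then $\mathbb Ey=0$ and $\mathbb Eyy^T+W=\lambda Y^0$, and (b) holds. For $j\in U$, the entry $g_j^\Gamma$ is constant, so $|y_j|\le\sqrt\lambda(1+2^t\eta)=1$. For $j\notin U$, we have $y_j\ge-2\sum_\Gamma m_j^\Gamma\ge-2^{t+1}\eta\ge-1$. □

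## 3 Transferring semidefinite gaps

**Theorem 3.1** *Let $A$ be symmetric of order $n$ with nonnegative diagonal, and let $t\ge0$ and $\varepsilon>0$. There are a symmetric matrix $A'$, partitioned into square blocks $A'_{ij}$ $(i,j\in[n])$, and a cosine matrix $Y^0$ such that:*

(i) *$\operatorname{opt}(A')\le\operatorname{opt}(A)+\varepsilon$;*

(ii) *both $A'\bullet Y^0$ and $\operatorname{cp}_t(A')$ are at least $\operatorname{sdp}(A)-\varepsilon$;*

(iii) *$A'_{ij}=0$ whenever $A_{ij}=0$, and $A'$ is positive semidefinite if $A$ is.*

By (iii), the construction preserves both the positive semidefinite and the bilinear class. Hence Theorem 3.1 implies Theorem 2.1(i) and (ii). It also has the following consequence.

**Corollary 3.2** *The least constant $K$ such that*

$$\sum_{i,j}B_{ij}\frac{|S_i\cap T_j|}{\sqrt{|S_i||T_j|}}\le K\max_{y_i,z_j\in\{-1,1\}}\sum_{i,j}B_{ij}y_iz_j$$

*holds for all real matrices $B$ and all nonempty finite sets $S_i,T_j$ is $K_G$.*

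The proof of Theorem 3.1 takes place in the Hilbert space $\mathcal H$ of square-integrable functions on $\mathbb R^R$ with the standard Gaussian measure. Let $\zeta_1,\dots,\zeta_R\in\mathcal H$ be the coordinate functions, and let $\mathcal B\subset\mathcal H$ be the closed convex set of functions with values in $[-1,1]$. For $S\subseteq[R]$, define $v_k(S)=\sqrt{R/|S|}$ if $k\in S$ and $v_k(S)=0$ otherwise.

We need linear maps that send all bounded vectors close to $\mathcal B$, yet send certain nonnegative vectors close to the unbounded functions $\zeta_k$.

**Proposition 3.3** *For every $n$ and $0<\eta<1$, there are integers $R,N$, nonempty sets $S_{ir}\subseteq[R]$, and functions $\varphi_{ir}\in\mathcal H$ $(i\in[n],\,r\in[N])$ such that:*

(a) *$\operatorname{dist}\big(\sum_ry_r\varphi_{ir},\mathcal B\big)\le\eta$ for all $i$ and all $y\in[-1,1]^N$;*

(b) *$\frac1R\sum_k\big\|\sum_rv_k(S_{ir})\varphi_{ir}-\zeta_k\big\|^2\le\eta^2$ for all $i$;*

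(c) *$|S_{ir}\cap S_{js}|\le\eta^2|S_{js}|$ whenever $(i,r)\ne(j,s)$.*

We first deduce the theorem. Let $u_1,\dots,u_n$ attain $\operatorname{sdp}(A)$, and let $G$ be an $R\times n$ matrix of independent standard normal variables. Each $Gu_i$ is standard Gaussian in $\mathbb R^R$. On $\mathcal H^n$, define

$$q(F_1,\dots,F_n):=\sum_{i,j}A_{ij}\,\mathbb E\big[F_i(Gu_i)F_j(Gu_j)\big].$$

By (1), $q\le\operatorname{opt}(A)$ on $\mathcal B^n$, whereas $q(\zeta_k,\dots,\zeta_k)=\operatorname{sdp}(A)$ for every $k$. If $\|F_i\|\le1$ and $\|F_i'-F_i\|\le\eta_i$ for all $i$, the Cauchy–Schwarz inequality gives

$$|q(F')-q(F)|\le\sum_{i,j}|A_{ij}|(\eta_i+\eta_j+\eta_i\eta_j).\tag{2}$$

Define the symmetric matrix $A'$ of order $nN$ by

$$y^TA'y=q\Big(\sum_ry_{1r}\varphi_{1r},\ \dots,\ \sum_ry_{nr}\varphi_{nr}\Big).$$

Item (iii) of the theorem is immediate. By (a) and (2), $\operatorname{opt}(A')\le\operatorname{opt}(A)+3\eta\|A\|_1$.

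The cosine matrix of the sets $S_{ir}$ is $Y^0=\frac1R\sum_kv^k(v^k)^T$, where $v^k_{ir}=v_k(S_{ir})$. For each $k$, use (2) to compare $(v^k)^TA'v^k$ with $q(\zeta_k,\dots,\zeta_k)$. Averaging over $k$ and applying (b) and Cauchy–Schwarz gives

$$A'\bullet Y^0\ge\operatorname{sdp}(A)-3\eta\|A\|_1.$$

Finally, $A'$ has a nonnegative diagonal, so (c) and Lemma 2.4 give $\operatorname{cp}_t(A')\ge(1+2^t\eta)^{-2}A'\bullet Y^0$. Taking $\eta$ small proves Theorem 3.1.

It remains to prove Proposition 3.3. Throughout, $\delta:=\eta/5$ and $\rho:=1-\delta$.

### 3.1 Averaging over widely separated densities

Let $\mu_p$ be the law of a random set $S\subseteq[R]$ that contains each element independently with probability $p\in(0,1)$. Put

$$\chi^p_k(S)=\frac{\mathbf 1_{k\in S}-p}{\sqrt{p(1-p)}},\qquad\chi^p_J=\prod_{k\in J}\chi^p_k,\qquad\zeta_J=\prod_{k\in J}\zeta_k.$$

The $\chi_J^p$ form an orthonormal basis of $L^2(\mu_p)$, and the $\zeta_J$ are orthonormal in $\mathcal H$. Hence

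$$\Lambda_pf:=\sum_{J\subseteq[R]}\rho^{|J|}\hat f(J)\,\zeta_J,\qquad\hat f(J):=\mathbb E_{\mu_p}[f\chi_J^p],$$

defines a linear contraction from $L^2(\mu_p)$ to $\mathcal H$. The *influence* of $k$ on $F=\sum_Jc_J\zeta_J$ is $\operatorname{Inf}_kF:=\sum_{J\ni k}c_J^2$. If $|f|\le1$, then

$$\operatorname{Inf}_k(\Lambda_pf)\le4p\quad\text{for all }k,\qquad\sum_k\operatorname{Inf}_k(\Lambda_pf)\le1/\delta.\tag{3}$$

The first bound holds because $\sum_{J\ni k}\hat f(J)^2$ is the expected variance of $f$ in its $k$-th coordinate, which is at most $4p(1-p)$. The second follows from $j\rho^{2j}\le1/(1-\rho)$.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz [13, Theorem 3.20] in the following qualitative form.

> For all $p,\rho\in(0,1)$ and $\delta>0$, there is $\tau>0$, independent of $R$, such that $\operatorname{dist}(\Lambda_pf,\mathcal B)\le\delta$ whenever $|f|\le1$ and $\operatorname{Inf}_k(\Lambda_pf)\le\tau$ for all $k$.

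The threshold $\tau$ depends on $p$, and (3) need not place the influences below it. We get around this by using many densities at once. Let $M=\lceil\delta^{-2}\rceil$ and $p_1=\delta^2/4$. Given $p_l$, let $\tau_l$ be its threshold and set

$$p_{l+1}=\min\{p_l,\ \delta^5\tau_l/4\}.$$

None of these numbers depends on $R$.

**Lemma 3.4** *For all functions $f_1,\dots,f_M$ from the subsets of $[R]$ to $[-1,1]$,*

$$\operatorname{dist}\Big(\frac1M\sum_{l=1}^M\Lambda_{p_l}f_l,\ \mathcal B\Big)\le3\delta.$$

*Proof* Let $F_l=\Lambda_{p_l}f_l$ and $J_l=\{k:\operatorname{Inf}_kF_l>\tau_l\}$. By (3), $|J_l|\le1/(\delta\tau_l)$. Write $F_l=\bar F_l+H_l$, where $H_l$ collects the monomials that involve a variable in $J_l$.

We have $\bar F_l=\Lambda_{p_l}\bar f_l$, where $\bar f_l$ is the $\mu_{p_l}$-average of $f_l$ over the coordinates in $J_l$. Since $|\bar f_l|\le1$ and all influences on $\bar F_l$ are at most $\tau_l$, the function $\bar F_l$ is within $\delta$ of $\mathcal B$. By convexity, so is $\frac1M\sum_l\bar F_l$.

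The remainders satisfy $\|H_l\|\le1$ and are nearly orthogonal. Indeed, if $l<l'$, only monomials meeting $J_l$ contribute to their inner product, so

$$|\langle H_l,H_{l'}\rangle|\le\Big(\sum_{k\in J_l}\operatorname{Inf}_kF_{l'}\Big)^{1/2}\le\Big(\frac{4p_{l'}}{\delta\tau_l}\Big)^{1/2}\le\delta^2.$$

Thus $\|\frac1M\sum_lH_l\|^2\le1/M+\delta^2\le2\delta^2$, and the lemma follows. □

The averaging does no harm to the functions $v_k$, because every density sends them to nearly the same place.

**Lemma 3.5** *If $R\ge1/(\delta^2p_M)$, then $\frac1R\sum_k\|\Lambda_{p_l}v_k-\zeta_k\|^2\le(3\delta)^2$ for each $l\in[M]$.*

*Proof* Write $p=p_l$ and $h_k(S)=\mathbf 1_{k\in S}/\sqrt p$. In $L^2(\mu_p)$,

$$\frac1R\sum_k\|v_k-h_k\|^2\le\mathbb E\Big(1-\sqrt{\tfrac{|S|}{pR}}\Big)^2\le\mathbb E\Big(1-\tfrac{|S|}{pR}\Big)^2\le\frac1{pR}\le\delta^2.$$

Also, $h_k=\sqrt p+\sqrt{1-p}\,\chi_k^p$, so $\|h_k-\chi_k^p\|^2\le2p\le\delta^2$. Finally, $\|\Lambda_p\chi_k^p-\zeta_k\|=\delta$. Since $\Lambda_p$ is a contraction, the triangle inequality completes the proof. □

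### 3.2 Sampling the sets

Choose $D\ge1$ with $\rho^D\le\delta$. Draw $l$ uniformly from $[M]$, then draw $S$ from $\mu_{p_l}$, and put

$$\varphi(l,S)=\sum_{|J|\le D}\rho^{|J|}\chi_J^{p_l}(S)\,\zeta_J.$$

Then $\mathbb E\|\varphi\|^2\le(R+1)^D$. For a function $f(l,S)$, the element $\mathbb E[f\varphi]\in\mathcal H$ is obtained from $\frac1M\sum_l\Lambda_{p_l}f(l,\cdot)$ by deleting the monomials of degree above $D$. If $|f|\le1$, the deleted part has norm at most $\delta$. By Lemma 3.4, every point of the compact convex set

$$\mathcal Z:=\{\mathbb E[f\varphi]:\ |f|\le1\}$$

is therefore within $4\delta$ of $\mathcal B$. The deletion is also a contraction that fixes each $\zeta_k$. So, for large $R$, Lemma 3.5 gives

$$\frac1R\sum_k\|\mathbb E[v_k\varphi]-\zeta_k\|^2\le(3\delta)^2.\tag{4}$$

Let $N=(R+1)^{D+1}$. Take $nN$ independent copies $(l_{ir},S_{ir})$ of $(l,S)$, and set $\varphi_{ir}=\varphi(l_{ir},S_{ir})/N$. We show that (a)–(c) hold with probability tending to 1 as $R\to\infty$.

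For (a), fix $i$ and compare support functions. The largest distance from $\mathcal Z$ of a point $\sum_ry_r\varphi_{ir}$ with $y\in[-1,1]^N$ is

$$\Delta_i=\sup_{\|h\|\le1}\Big(\sum_r|\langle\varphi_{ir},h\rangle|-\mathbb E|\langle\varphi,h\rangle|\Big).$$

Let $s_r$ be independent uniform signs. Symmetrization and the contraction principle for the 1-Lipschitz function $|\cdot|$ [12, Theorem 4.12] yield

$$\mathbb E\Delta_i\le2\,\mathbb E\sup_{\|h\|\le1}\Big|\sum_rs_r|\langle\varphi_{ir},h\rangle|\Big|\le4\,\mathbb E\Big\|\sum_rs_r\varphi_{ir}\Big\|\le\frac4{\sqrt{R+1}}.$$

So all $\Delta_i$ are at most $\delta$ with probability tending to 1, which gives (a).

For (b), independence and $\frac1R\sum_kv_k(S)^2\le1$ imply

$$\mathbb E\,\frac1R\sum_k\Big\|\sum_rv_k(S_{ir})\varphi_{ir}-\mathbb E[v_k\varphi]\Big\|^2\le\frac{\mathbb E\|\varphi\|^2}N\le\frac1{R+1}.$$

Markov's inequality and (4) now give (b).

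For (c), condition on the densities $p,p'$ of two sampled sets $S,S'$. By Hoeffding's inequality, $|S'|\ge p'R/2$ and $|S\cap S'|\le2pp'R$, except with probability exponentially small in $R$. The number of pairs is polynomial in $R$. Hence, with probability tending to 1, all the sets are nonempty and all pairs satisfy $|S\cap S'|\le4p_1|S'|\le\eta^2|S'|$. This establishes Proposition 3.3, and with it Theorems 3.1 and 2.1.

## 4 The maximum cut problem

The construction of Sect. 3 does not preserve the signs of the entries of $A$. We now show that no construction with the same guarantees can preserve the class of cut objectives.

Let $w_{ij}\ge0$ be edge weights summing to 1. Write $\operatorname{mc}(w)$ and $\operatorname{cp}(w)$ for the values of (P) and (C) with the objective $\sum w_{ij}(y_i-y_j)^2/4$, where $y=2x-e$. The entries of an admissible vector $y$ are unit vectors in the $L^2$ space of its probability space. If $\theta_{ij}$ is the angle between $y_i$ and $y_j$, the value of $y$ is $\sum w_{ij}c(\theta_{ij})$, where $c(\theta):=(1-\cos\theta)/2$.

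A random hyperplane separates two nonzero vectors at angle $\theta$ with probability $\theta/\pi$ [9]. Consequently, any nonzero vectors $u_i$ satisfy

$$\sum w_{ij}\,\angle(u_i,u_j)\le\pi\operatorname{mc}(w).\tag{5}$$

The constant $\alpha$ is the minimum of $\theta/(\pi c(\theta))$ on $(0,\pi]$. It is attained only at $\theta_*=2.331\ldots$, and we put $\sigma:=-\cos\theta_*=0.689\ldots$. The worst-case ratio of the semidefinite relaxation is exactly $\alpha$ [9, 8].

### 4.1 The worst-case ratio

**Theorem 4.1** *The number $\beta:=\inf_w\operatorname{mc}(w)/\operatorname{cp}(w)$, taken over nonnegatively weighted graphs of all sizes, satisfies $\alpha<\beta\le8/9$.*

For the upper bound, take a triangle with equal weights. Its maximum cut is $2/3$, while a random permutation of $(2,-1,-1)/\sqrt2$ is admissible and has value $3/4$.

By (5), $\beta\ge\alpha$. Suppose that $\beta=\alpha$. We will extract a limiting pair of random variables from nearly extremal instances and show that no such pair exists.

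Given $0<\delta<1$, there is $\gamma\in(0,1]$ such that $\theta/\pi\ge(\alpha+\gamma)c(\theta)$ whenever $\theta\in[0,\pi]$ and $|\theta-\theta_*|\ge\delta$. By Proposition 2.2, we can choose $w$ and an admissible $y$ of value $V>0$ with $\operatorname{mc}(w)\le(\alpha+\gamma\delta)V$. By (5), the edges with $|\theta_{ij}-\theta_*|\ge\delta$ contribute at most $\delta V$ to $V$. Delete them and renormalize the weights. The ratio of the maximum cut to the value of $y$ is then at most $(\alpha+\delta)/(1-\delta)$.

Letting $\delta\to0$, we obtain a sequence of instances along which

$$\max_{ij:\,w_{ij}>0}|\theta_{ij}-\theta_*|\to0,\qquad\pi\operatorname{mc}(w)\le\theta_*+o(1).\tag{6}$$

In each instance, choose an edge according to $w$ and orient it uniformly at random, independently of $y$. Let $(a,b)=(y_i,y_j)$ be the values at its ends. This pair is exchangeable, $a,b\ge-1$, and $\mathbb Ea^2=1$.

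**Lemma 4.2** *A subsequence of these pairs converges in distribution to an exchangeable pair, again denoted $(a,b)$, with values in $[-1,1/\sigma]^2$. It satisfies $\mathbb Ea^2=1$ and*

$$\mathbb E[\psi(a)(b+\sigma a)]=0\quad\text{for every Lipschitz function }\psi.\tag{7}$$

*Proof* Fix $\psi$. The norms of the $\psi(y_i)$ in $L^2$ are uniformly bounded. For small $|s|$, the angle between $y_i+s\psi(y_i)$ and $y_j+s\psi(y_j)$ is

$$\theta_{ij}-\frac s{\sin\theta_{ij}}\,\mathbb E\big[\psi(y_i)(y_j-y_i\cos\theta_{ij})+\psi(y_j)(y_i-y_j\cos\theta_{ij})\big]+O(s^2).$$

The error is uniform over the edges, since their angles stay near $\theta_*\in(0,\pi)$. Applying (5) and (6) to these vectors gives, along the sequence,

$$-\frac{2s}{\sin\theta_*}\,\mathbb E[\psi(a)(b+\sigma a)]\le O(s^2)+o(1).$$

Since $s$ may have either sign and may be arbitrarily small, $\mathbb E[\psi(a)(b+\sigma a)]\to0$.

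Now take $\psi(a)=\max\{\sigma a-1,0\}$. As $b\ge-1$, we have $\psi(a)(b+\sigma a)\ge\psi(a)^2$, so $\mathbb E\psi(a)^2\to0$. It follows that $a^2+b^2$ is uniformly integrable along the sequence and that every limit law is supported in $[-1,1/\sigma]^2$. Pass to a convergent subsequence. Expectations of continuous functions of at most quadratic growth converge, which proves the remaining claims. □

From now on, $(a,b)$ is the limit pair. It is bounded, so (7) applies to polynomials. With $m_k:=\mathbb Ea^k$, we obtain

$$m_1=0,\qquad\mathbb E\,a^kb=\mathbb E\,ab^k=-\sigma m_{k+1}\quad(k=1,2,3).\tag{8}$$

**Lemma 4.3** $\mathbb E\,a^2b^2\le\sigma m_4$.

*Proof* Fix $s\ge0$. In each instance, and for each outcome $\bar y$ of $y$, apply (5) to the vectors $(y_i,\sqrt s\,\bar y_i)\in L^2\oplus\mathbb R$. Average over $\bar y$ and pass to the limit. By (6) and the uniform continuity of $\arccos$,

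$$g(s):=\mathbb E\arccos\frac{sab-\sigma}{\sqrt{(1+sa^2)(1+sb^2)}}\le\theta_*=g(0).$$

Let $r=(b+\sigma a)^2+(1-\sigma^2)a^2$. Differentiation and exchangeability give

$$g'(s)=-\mathbb E\Big[\frac{a(b+\sigma a)}{1+sa^2}\,(1-\sigma^2+sr)^{-1/2}\Big].$$

By (7), we may subtract the constant $(1-\sigma^2)^{-1/2}$ from the last factor. Hence

$$g'(s)=\frac{s\,\mathbb E[a(b+\sigma a)r]}{2(1-\sigma^2)^{3/2}}+O(s^2).$$

Since $g(s)\le g(0)$, the coefficient of $s$ is nonpositive. By (8),

$$0\ge\mathbb E[a(b+\sigma a)r]=\mathbb E[a(b+\sigma a)^3]=\sigma\big(3\,\mathbb Ea^2b^2-(1+2\sigma^2)m_4\big).$$

Finally, $1+2\sigma^2\le3\sigma$ because $1/2\le\sigma\le1$. □

On the other hand, $(1+a)(1+b)\ge0$. For any real $\lambda$, expanding with (8) gives

$$\begin{aligned}0&\le\mathbb E\big[(1+a)(1+b)(a+b-\lambda)^2\big]\\&=2(\mathbb Ea^2b^2-\sigma m_4)+2(1-3\sigma+2\sigma\lambda)m_3+(1-\sigma)(\lambda^2-4\lambda+2).\end{aligned}$$

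Choose $\lambda=(3\sigma-1)/(2\sigma)$, so that the middle term vanishes. The first term is nonpositive by Lemma 4.3. Since $3/5\le\sigma<1$, we have $2/3\le\lambda<1$, so the last term is negative. This contradiction proves Theorem 4.1.

### 4.2 Nearly bipartite graphs

When the relaxed value is close to 1, the improvement over the semidefinite relaxation appears in the exponent. Let $\kappa:=8/(3^{3/4}\pi)$.

**Theorem 4.4** *If $\operatorname{cp}(w)\ge1-\varepsilon$, then*

$$\operatorname{mc}(w)\ge1-\kappa\varepsilon^{3/4}-7\varepsilon.$$

*For the odd cycle of length $n$ with equal weights, $1-\operatorname{cp}(w)=(\frac3{16}+o(1))(\pi/n)^{4/3}$. Consequently, as $\varepsilon\to0$,*

$$\sup\{1-\operatorname{mc}(w):\ \operatorname{cp}(w)\ge1-\varepsilon\}=(\kappa+o(1))\,\varepsilon^{3/4}.$$

The function $\kappa\varepsilon^{3/4}+7\varepsilon$ is continuous, increasing and concave. So the first assertion follows from Proposition 2.2 and the next lemma.

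**Lemma 4.5** *For every admissible $y$, there is a random cut that leaves each pair $ij$ uncut with probability at most $\kappa\varepsilon_{ij}^{3/4}+7\varepsilon_{ij}$, where $\varepsilon_{ij}:=\frac14\mathbb E(y_i+y_j)^2=1-c(\theta_{ij})$.*

*Proof* Let $s\in\{-1,1\}^n$ be a random hyperplane cut of the vectors $y_i\in L^2$. Independently, sample $y$, and sample $T$ from the density $\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$. Put $z_i=\min\{y_i,1\}$, and assign vertex $i$ the sign of $z_i+Ts_i$.

Fix $ij$ and write $\varepsilon=\varepsilon_{ij}\le1$. Define

$$o_i=y_i-z_i,\qquad p=\mathbb E(z_i+z_j)^2,\qquad d=\big(\mathbb E(o_i+o_j)^2\big)^{1/2}.$$

If $o_i>0$, then $z_i=1$ and hence $z_i+z_j\ge0$. The same holds for $o_j$. Thus $(z_i+z_j)(o_i+o_j)\ge0$, and so

$$p+d^2\le4\varepsilon.\tag{9}$$

Also, $\mathbb E(1-z_i^2)=\mathbb E(y_i^2-z_i^2)=\mathbb E(2o_i+o_i^2)$. With $\bar z=(z_j-z_i)/2$, it follows that

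$$\mathbb E(1-\bar z^2)=\tfrac12\mathbb E\big[(1-z_i^2)+(1-z_j^2)\big]+\tfrac p4\le d+\tfrac{d^2}2+\tfrac p4\le d+2\varepsilon.\tag{10}$$

Given $s_i=-s_j$, the pair is uncut exactly when $Ts_i$ lies between $-z_i$ and $z_j$, up to a null event. The density is concave on $[-1,1]$, so its integral over this interval is at most the length times the value at the midpoint $\bar z$. By Cauchy–Schwarz, (9) and (10), the conditional probability is at most

$$\frac2\pi\,\mathbb E\Big[|z_i+z_j|\sqrt{1-\bar z^2}\Big]\le\frac2\pi\sqrt{p(d+2\varepsilon)}\le\frac2\pi\sqrt{pd}+\frac{4\sqrt2}\pi\,\varepsilon.$$

Subject to (9), the product $pd$ is largest at $d^2=4\varepsilon/3$ and $p=8\varepsilon/3$, where $\frac2\pi\sqrt{pd}=\kappa\varepsilon^{3/4}$.

The event $s_i=s_j$ has probability $\frac2\pi\arcsin\sqrt\varepsilon\le\sqrt\varepsilon$. Given this event, the pair is uncut when $-Ts_i$ does not lie between $z_i$ and $z_j$. The corresponding part of $[-1,1]$ has length $2(1-|\bar z|)\le2(1-\bar z^2)$. By (9) and (10), the conditional probability is at most $\frac4\pi(d+2\varepsilon)\le\frac{16}\pi\sqrt\varepsilon$. The lemma follows because $(4\sqrt2+16)/\pi<7$. □

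Now consider the odd cycle, and let $k$ be the integer nearest to $(\pi^2n)^{1/3}$. For $j=0,\dots,n$, put

$$z_j=(-1)^j\cos\big(\pi\min\{j,k\}/k\big).$$

As $n$ is odd, $z_n=z_0$, so $z$ is a vector on the cycle. Summing over its vertices and edges gives

$$\sum_j(1-z_j^2)=\frac k2,\qquad\sum_j(z_j+z_{j+1})^2=2k\sin^2\frac\pi{2k}\le\frac{\pi^2}{2k}.$$

There are $n'=(\frac12+o(1))n$ indices with $k<j<n$ and $z_j=1$, and both neighbors of each have value $-1$. Raise these entries to $1+\delta$, where $\delta>0$ solves $n'(2\delta+\delta^2)=k/2$. The squared norm of $z$ becomes $n$, so a uniformly random rotation of $z$ is admissible. The second sum increases by $2n'\delta^2\le k^2/(8n')$. Therefore

$$1-\operatorname{cp}(w)\le\frac1{4n}\Big(\frac{\pi^2}{2k}+\frac{k^2}{8n'}\Big)=\Big(\frac3{16}+o(1)\Big)\Big(\frac\pi n\Big)^{4/3}.$$

We have $1-\operatorname{mc}(w)=1/n=\kappa\big(\frac3{16}(\pi/n)^{4/3}\big)^{3/4}$, so the first assertion of the theorem gives the matching lower bound on $1-\operatorname{cp}(w)$. The last assertion follows because the ratio of consecutive odd integers tends to 1. This proves Theorem 4.4.

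## 5 Earlier results and comparison

### 5.1 The key assumption

Bomze and Jarre [4] revisit the theorem of [5] and its hypotheses, and Jarre [11] studies the key assumption after the cone has been relaxed. Theorem 2.1 complements the latter work. Slack variables alone do not improve the semidefinite bound, and complete positivity alone does not improve its worst case on the three classes considered. The two together are exact.

The same gaps hold if $\mathcal C_{1+n}^*$ in (C) is replaced by any cone between it and the positive semidefinite cone. Thus better outer approximations of the completely positive cone cannot, in the worst case, make up for the missing slack variables.

On particular problems, omitting the slack variables may cost nothing. Add $X_{ij}=0$ to (C) for the edges of a graph. Then $x=\mathbb Ez$ for a random vector $z\ge0$ with stable support and $\mathbb Ez_j^2\le x_j$. Cauchy–Schwarz gives $x_j\le\Pr(z_j>0)$, so the maximum of $e^Tx$ is the stability number. This is a variant of the formulation of de Klerk and Pasechnik [7].

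### 5.2 Grothendieck-type inequalities

The form $q$ of Sect. 3 and its analysis through the invariance principle follow Raghavendra and Steurer [18]. They work with unbiased bits, so the coordinate functions are themselves sign vectors, and the upper bound applies only to functions with small influences. We need an upper bound for every sign vector, together with a nonnegative solution that is not a sign vector. The new ingredient is Lemma 3.4: after averaging over widely separated biases, the parts with large influence are nearly orthogonal and become negligible.

Semidefinite gaps are known to survive the addition of local valid inequalities in considerable generality [19]. The constraints of $(C_t)$ are different in kind, since each is a completely positive constraint on all $n$ variables.

### 5.3 Cuts

For the semidefinite relaxation, hyperplane rounding [9] and odd cycles give the law $(2/\pi+o(1))\sqrt\varepsilon$. Lemma 4.5 combines that rounding with a random threshold, a device familiar from Cheeger-type arguments such as Trevisan's [20]. Other relaxations with nonnegative vectors occur in the study of parallel repetition [3], and Zhou [21] compares a completely positive covering program with the Goemans–Williamson relaxation. A recent preprint [16] states that approximating maximum cut within any fixed factor above $\alpha$ is NP-hard. Theorem 4.1 is consistent with this, since it gives no efficient way to solve (C).

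## 6 Conclusion

Without the key assumption, the value of complete positivity depends on the class of objectives. It gives no worst-case improvement for positive semidefinite or bilinear forms, but it improves both the ratio and the exponent for maximum cut. Several questions remain.

- What is $\beta$? The proof of Theorem 4.1 uses compactness and gives no numerical improvement on $\alpha$. We do not know whether the triangle is extremal.
- The instances of Theorem 3.1 are very large. How quickly do the gaps in dimension $n$ approach $\pi/2$ and $K_G$, and how fast must $t$ grow with $n$ to reduce them?
- The program (C) depends on whether each variable is written as $x_j$ or as $1-x_j$. What are the gaps of the intersection of all $2^n$ resulting relaxations?
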